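\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\NP}{\text{\normalfont NP}}
\newcommand{\coNP}{\text{\normalfont coNP}}
\newcommand{\poly}{\text{\normalfont poly}}
\newcommand{\GF}{\text{\normalfont GF}}
\newcommand{\Prob}{\text{\normalfont Prob}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lin}{\textsc{LinALB}}
\newcommand{\Avoid}{\textsc{Avoid}}
\newcommand{\ep}{\varepsilon}
\let\phi=\varphi

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Conditional Lower Bounds for Deterministic Kernels of Max Lin-2 Above Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gutin, Kim, Szeider and Yeo obtained kernels with $O(k^2)$ equations for three special cases of \textsc{Max Lin-2} parameterized above half the total weight. Their kernels are deterministic and do not increase the parameter. We prove that the general problem has no kernel of this kind of polynomial, or even quasi-polynomial, size, unless $\coNP$ has nondeterministic circuits of quasi-polynomial size. Deterministic compression into $O(k^2\log k)$ bits is impossible unless $\NP\subseteq\coNP/\poly$. A nonuniform, nondeterministic form of the Satisfiability Hypothesis raises these two bounds to $2^{k^{1/2-\ep}}$ equations and $k^{3-\ep}$ bits. The bounds on the number of equations rest on an unconditional, nearly sharp count of the \textsc{no}-instances.
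\end{abstract}

\section{Introduction}

A \emph{kernelization} of a parameterized problem is a polynomial-time algorithm that replaces an instance $(I,k)$ by an equivalent instance $(I',k')$, the \emph{kernel}, with $|I'|$ and $k'$ bounded in terms of $k$. The kernel is \emph{strict} if $k'\le k$. A \emph{compression} may output any string, provided that membership of the string in some fixed language gives the answer. Algorithms are deterministic unless we say otherwise.

Take $m$ linear equations over $\GF(2)$ with positive integral weights of total $W$. On average an assignment satisfies weight $W/2$, and the problem \Lin\ of Mahajan, Raman and Sikdar~\cite{MRS} asks whether some assignment satisfies weight at least $W/2+k$. Gutin, Kim, Szeider and Yeo~\cite{GKSY}, whose definition of a kernel includes $k'\le k$, found kernels with $O(k^2)$ equations in three cases: some set of variables meets every equation an odd number of times; the equations have bounded length; the variables have boundedly many occurrences. Crowston et al.~\cite{CFG} later solved the general problem in time $2^{O(k\log k)}$ times a polynomial, which yields a strict kernel of size $2^{O(k\log k)}$. They also reduced the number of variables to $O(k^2\log k)$, and asked whether the number of equations can be made polynomial too.

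We give a conditional negative answer for kernels as defined in~\cite{GKSY}. Our three hypotheses, stated in Section~\ref{sec:tools}, say that nondeterministic circuits for the unsatisfiability of 3-CNF formulas with $n$ clauses cannot have polynomial size (H1), quasi-polynomial size (H2), or size $2^{O(n^{1-\ep})}$ for any $\ep>0$ (H3). For every small $\ep>0$ they exclude the following.

\begin{center}
\begin{tabular}{ll}
\hline
H1 & a compression into $O(k^2\log k)$ bits\\
H2 & a strict kernel with $2^{(\log k)^{O(1)}}$ equations\\
H3 & a compression into $O(k^{3-\ep})$ bits\\
H3 & a strict kernel with $2^{O(k^{1/2-\ep})}$ equations\\
H3 & a kernel of polynomial size with $k'=O(k^{3/2-\ep})$\\
\hline
\end{tabular}
\end{center}

\noindent We know of no earlier superquadratic lower bound for \Lin. Our results do not exclude randomized kernels, or polynomial kernels that raise the parameter to $k^{3/2}$ or more.

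The lower bounds for strict kernels of other problems in~\cite{CFM,FFH} come from reductions that decrease the parameter. We argue differently: we compare the information that a kernel must keep with the information that a \textsc{no}-instance can hold.

In Section~\ref{sec:count}, we show that, up to a linear change of variables, a \textsc{no}-instance can be described by $O(k^2\log^2m\log^4k)$ bits, however many variables it has. Thus even $k^{100}$ equations hold little more than $k^2$ bits. The objects we count are integer-valued functions of small spectral norm, a class studied by Green and Sanders~\cite{GS}. Sampling, as used for a related count by Haviv and Regev~\cite{HR}, gives $O(k^2n^2)$ bits for $n$ variables, which is too many for our purpose.

In Section~\ref{sec:avoid}, we study the problem of finding a point outside $k$ given affine subspaces. With subspaces of codimension $s$ one can forbid any $\Theta(k^2)$ out of $2^s$ candidate solutions of a formula. A compression into far fewer than $k^2s$ bits must confuse two such lists, and this helps to certify unsatisfiability. Pruning the search tree of a uniquely satisfiable formula by collisions of a compression is a technique of Fomin and Golovach~\cite{FG}. Roy~\cite{Roy} used their ideas to exclude compressions of \textsc{Feedback Vertex Set} into $o(k^2\log k)$ bits, and deduced bounds on kernels by encoding the output graph.

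In Section~\ref{sec:lin}, we combine the two parts. The link is the system of all $2^s-1$ equations in $s$ variables, which Remark~2 of~\cite{GKSY} presents as an obstacle to the fourth moment argument. It forbids a subspace of codimension $s$ at the cost of one unit of $k$. Section~\ref{sec:disc} lists the remaining gaps.

\section{Hypotheses and Tools}\label{sec:tools}

Logarithms are binary. For $n\ge2$, an \emph{$n$-formula} is a CNF formula over $z_1,\dots,z_n$ with at most $n$ clauses, each of at most three literals. Let $\nu(n)$ be the least size of a nondeterministic circuit that, given an $n$-formula, accepts exactly when it is unsatisfiable. Our hypotheses, from weakest to strongest, are as follows.
\begin{description}
\item[H1.] $\log\nu(n)$ is not $O(\log n)$.
\item[H2.] $\log\nu(n)$ is not $O(\log^cn)$ for any constant $c$.
\item[H3.] $\log\nu(n)$ is not $O(n^{1-\ep})$ for any constant $\ep>0$.
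\end{description}
H1 is equivalent to $\NP\not\subseteq\coNP/\poly$. If H2 fails, the exponential hierarchy collapses~\cite{PSSV}. H3 is a nonuniform, nondeterministic form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH}. The recent $2^{o(n)}$-time algorithms for 3-SAT do not contradict it, since they do not save a power of $n$; see~\cite{MIT}. Our lower bounds are proved as explicit implications for $\nu$, so they also apply under intermediate hypotheses.

Valiant and Vazirani~\cite{VV} gave a distribution on affine subspaces $U$ of $\GF(2)^n$ such that $\Prob(|U\cap Y|=1)=\Omega(1/n)$ for every nonempty $Y\subseteq\GF(2)^n$. There are $2^{O(n\log n)}$ $n$-formulas, so independent samples and the union bound give the following.

\begin{lemma}\label{lem:isolate}
There is a list of $O(n^2\log n)$ nonempty affine subspaces of $\GF(2)^n$ such that every satisfiable $n$-formula has exactly one satisfying assignment in some member of the list.
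\end{lemma}

We also need a case of Bernstein's inequality; see~\cite{BE}.

\begin{lemma}\label{lem:bern}
If $P$ is a real polynomial of degree at most $D$, then $|P'(0)|\le D\max_{|t|\le1}|P(t)|$.
\end{lemma}

\section{Counting No-Instances}\label{sec:count}

\begin{quote}
\textsc{Max Lin-2 Above Tight Lower Bound} (\Lin)\nopagebreak

\emph{Instance:} Equations $a_j\cdot z=b_j$, $j=1,\dots,m$, with $0\ne a_j\in\GF(2)^n$ and positive integral weights $w_j$ of total $W$; a positive integer $k$.\nopagebreak

\emph{Parameter:} $k$.\nopagebreak

\emph{Question:} Does some $z\in\GF(2)^n$ satisfy equations of total weight at least $W/2+k$?
\end{quote}

Following~\cite{GKSY}, put $X(z)=\sum_jw_j(-1)^{a_j\cdot z+b_j}$. The weight satisfied by $z$ is $(W+X(z))/2$, so the answer is \textsc{no} if and only if $2k-X$ is positive everywhere. Collect terms to write
\[
2k-X(z)=\sum_a\phi(a)(-1)^{a\cdot z}.
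\]
Then $\phi$ is integer-valued, $\phi(0)=2k$, and its support $\supp\phi$ has at most $m$ nonzero elements. The \emph{spectrum} of the instance is the restriction of $\phi$ to the span of $\supp\phi$. Two such functions are \emph{isomorphic} if a linear bijection between their domains carries one to the other. Every linear functional on the span has the form $a\mapsto a\cdot z$, so the isomorphism class of the spectrum determines the set of values of $2k-X$. Hence \emph{instances with isomorphic spectra have the same answer}.

Let $V$ be a finite vector space over $\GF(2)$. For $a\in V$ and a linear functional $z$ on $V$, put $\chi_a(z)=(-1)^{z(a)}$. Call $\phi:V\to\mathbb Z$ \emph{positive} if $g=\sum_a\phi(a)\chi_a$ is nonnegative. The spectrum of a \textsc{no}-instance is positive. The restriction of a positive function to a subspace is positive, as one sees by averaging $g$ over all extensions of a functional on the subspace.

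For the next two lemmas, fix a positive $\phi$ with $\phi(0)=K\ge2$ and a linear functional $\lambda$ on $V$. Put
\[
V_1=\{a\in V:\lambda(a)=1\},\qquad E=\supp\phi\cap\ker\lambda.
\]
For real functions of a uniformly random $z$, define $\langle f,f'\rangle=\mathbb E(gff')$. This form is positive semidefinite, and $\langle\chi_a,\chi_b\rangle=\phi(a+b)$.

The first lemma recovers $\phi$ on $V_1$ from its values on $\ker\lambda$ and $O(K^2)$ vectors. Its proof is the perceptron argument~\cite{Nov}.

\begin{lemma}\label{lem:perc}
There are $v_1,\dots,v_\ell\in V_1$ and $\sigma_1,\dots,\sigma_\ell\in\{-1,1\}$, with $\ell\le4K^2$, such that
\begin{equation}\label{eq:round}
\Big|\phi(a)-\frac1{2K}\sum_{j=1}^{\ell}\sigma_j\phi(a+v_j)\Big|<\frac12\qquad\text{for all }a\in V_1.
\end{equation}
Moreover, for every $j$, either $\phi(v_j)\ne0$ or $v_j\in v_i+E$ for some $i<j$.
\end{lemma}
\begin{proof}
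Start with the empty sequence, and maintain $f=1-\frac1{2K}\sum_j\sigma_j\chi_{v_j}$. The left side of (\ref{eq:round}) is $|\langle f,\chi_a\rangle|$. As long as some $a\in V_1$ violates (\ref{eq:round}), append it with the sign of $\langle f,\chi_a\rangle$; repetitions are allowed. This decreases $\langle f,f\rangle$ by
\[
\frac{|\langle f,\chi_a\rangle|}{K}-\frac{K}{4K^2}\ge\frac1{4K}.
\]
As $\langle f,f\rangle$ starts at $K$ and stays nonnegative, there are at most $4K^2$ steps. If an appended $a$ has $\phi(a)=0$, then $\phi(a+v_i)\ne0$ for some earlier $v_i$. Since $\lambda(a+v_i)=0$, this means $a+v_i\in E$.
\end{proof}

Writing these vectors in coordinates would cost too much. The second lemma shows that there are short linear relations among them. It is in the spirit of the bounds on the covering radius of a code in terms of its dual distance~\cite{Tie}, and its proof uses a truncated Riesz product. Put $D=\lceil\log K\rceil$ and $Q=6KD$.

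\begin{lemma}\label{lem:short}
Every set $R\subseteq V_1\cap\supp\phi$ with $N\ge Q$ elements has a nonempty subset of at most $4\lceil Q^2/N\rceil$ elements whose sum lies in $E$.
\end{lemma}
\begin{proof}
Let $p=\lceil Q^2/N\rceil\le N$ and $q=\lfloor N/p\rfloor\ge N/(2p)$. For $a\in R$ let $\xi_a=\operatorname{sgn}(\phi(a))\chi_a$. For $T\subseteq R$ let $\xi_T=\prod_{a\in T}\xi_a$ and
\[
c_T=\mathbb E(g\xi_T)=\pm\phi\Big(\sum_{a\in T}a\Big)\in\mathbb Z.
\]
Suppose that the lemma fails for $R$. A sum of an even number of elements of $R$ lies in $\ker\lambda$, so
\begin{equation}\label{eq:even}
c_T=0\quad\text{whenever $|T|$ is even and }0<|T|\le4p.
\end{equation}

Choose disjoint $q$-element sets $R_1,\dots,R_p\subseteq R$, and let $Y_i=q^{-1/2}\sum_{a\in R_i}\xi_a$. Let $\mathcal T$ consist of the subsets of $R_1\cup\dots\cup R_p$ with at most two elements in each $R_i$. For $|t|\le1$ we have
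\[
0\le\prod_{i=1}^p\frac{(1+tY_i)^2+1-t^2}{2}
=\prod_{i=1}^p\Big(1+tY_i+t^2\,\frac{Y_i^2-1}{2}\Big)
=\sum_{T\in\mathcal T}\Big(\frac t{\sqrt q}\Big)^{|T|}\xi_T.
\]
Multiply by $g$ and take expectations. By (\ref{eq:even}) we get $K+P(t)\ge0$, where
\[
P(t)=\sum_{T\in\mathcal T,\ |T|\text{ odd}}c_T\Big(\frac t{\sqrt q}\Big)^{|T|}.
\]
The polynomial $P$ is odd, so $|P(t)|\le K$ on $[-1,1]$.

Two distinct members of $\mathcal T$ of odd size have a nonempty symmetric difference of even size at most $4p$. By (\ref{eq:even}), the corresponding functions $\xi_T$ are therefore orthogonal. Since $\langle\xi_T,\xi_T\rangle=\langle1,1\rangle=K$, integrality and Bessel's inequality give
\[
\sum_{T\in\mathcal T,\ |T|\text{ odd}}|c_T|\le\sum_{T\in\mathcal T,\ |T|\text{ odd}}c_T^2\le K^2.
\]
Let $P_0(t)$ be the sum of the terms of $P(t/2)$ of degree at most $D$. On $[-1,1]$ we have $|P_0|\le K+2^{-D}K^2\le2K$, so $P_0'(0)\le2KD$ by Lemma~\ref{lem:bern}. On the other hand, $c_{\{a\}}=|\phi(a)|\ge1$ for all $a\in R$, so $P_0'(0)\ge p\sqrt q/2$. Hence $p^2q\le16K^2D^2$. This contradicts $p^2q\ge pN/2\ge Q^2/2=18K^2D^2$.
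\end{proof}

\begin{theorem}\label{thm:count}
The spectra of the \textsc{no}-instances of \Lin\ with parameter $k$ and at most $m$ equations fall into at most
\[
2^{O(k^2\log^2(m+2)\log^4(2k))}
\]
isomorphism classes.
\end{theorem}
\begin{proof}
Put $K=2k$. Let $\mathcal P_h$ be the class of positive functions $\phi:V\to\mathbb Z$ with $\phi(0)=K$ whose support spans $V$ and has fewer than $2^h$ nonzero elements. We prove by induction on $h$ that every $\phi\in\mathcal P_h$ has $\dim V\le hQ$ and is determined, up to isomorphism, by $O(hQ^2(h+D^2))$ bits. The theorem follows with $h=\lceil\log(m+2)\rceil$.

The class $\mathcal P_0$ has a single member, with $V=\{0\}$. Let $h\ge1$ and $\phi\in\mathcal P_h$. By averaging, some functional $\lambda$ vanishes on at most half of the nonzero elements of $\supp\phi$. Define $V_1$ and $E$ as above, and let $V'$ be the span of $E$. The restriction $\phi'$ of $\phi$ to $V'$ has support $E$ and belongs to $\mathcal P_{h-1}$.

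Take $v_1,\dots,v_\ell$ from Lemma~\ref{lem:perc}, and let $R$ be the set of those $v_j$ with $\phi(v_j)\ne0$. We enumerate $R$ as $u_1,\dots,u_{|R|}$, working backwards. While $N\ge Q$ elements remain unnamed, apply Lemma~\ref{lem:short} to them and give the name $u_N$ to one element of the subset found. Name the rest arbitrarily. Since $|R|\le4K^2\le Q^2$, we obtain:
\begin{quote}
$(*)$ for $Q\le N\le|R|$, the vector $u_N$ is the sum of an element of $E$ and at most $8Q^2/N$ of the vectors $u_1,\dots,u_{N-1}$.
\end{quote}
By (\ref{eq:round}), each element of $V_1\cap\supp\phi$ lies in some $v_j+E$. By the last part of Lemma~\ref{lem:perc}, each $v_j$ lies in $R+V'$. Together with $(*)$, this shows that $V$ is spanned by $V'$ and the $u_N$ with $N<Q$. Thus $\dim V\le hQ$.

Identify $\phi'$ with a fixed representative of its isomorphism class, and extend a fixed basis of $V'$ to a basis of $V$. An element of $E$ can now be named with $h$ bits. We record the following data.
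\begin{enumerate}
\item The numbers $\dim V$, $|R|$ and $\ell$, and the coordinates of $\lambda$ and of the $u_N$ with $N<Q$. This takes $O(hQ^2)$ bits.
\item The expressions $(*)$. An index takes $O(D)$ bits, so the total is
\[
\sum_{N\le4K^2}O(h+DQ^2/N)=O(hK^2+D^2Q^2).
\]
\item For each $j$, the sign $\sigma_j$ and either the index of $v_j$ in $R$, or an index $i<j$ and the element $v_i+v_j$ of $E$. This takes $O(K^2(h+D))$ bits.
\end{enumerate}
These $O(Q^2(h+D^2))$ bits and $\phi'$ determine $\phi$. Indeed, on $\ker\lambda$ it equals $\phi'$ extended by zero, and its values on $V_1$ are then obtained from (\ref{eq:round}) by rounding. This completes the induction.
\end{proof}

\noindent{\bf Remark 1.} Theorem~\ref{thm:count} is sharp up to the factor $\log^4(2k)$ when $m=k2^d$, $d\ge\log k$ and $k$ is large. Let $n=\lfloor kd/2\rfloor$ and choose $k$ tuples of $d$ vectors in $\GF(2)^n$. For each tuple, take the equations $a\cdot z=1$ of weight 1 for all nonzero $a$ in its span. Each tuple contributes at most 1 to $X$, so we get a \textsc{no}-instance. There are $2^{kdn}$ choices. All chosen vectors lie in $\supp\phi$, so at most $m^{kd}$ choices give the same $\phi$. An isomorphism class accounts for at most $2^{n^2}$ functions $\phi$ on $\GF(2)^n$. Hence there are at least $2^{kdn-n^2-2kd^2}=2^{\Omega(k^2\log^2m)}$ classes.

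\section{Subspace Avoidance}\label{sec:avoid}

\begin{quote}
\textsc{Subspace Avoidance} (\Avoid)\nopagebreak

\emph{Instance:} A list $A_1,\dots,A_k$ of nonempty affine subspaces of $\GF(2)^N$, each given by linear equations in $N$ variables.\nopagebreak

\emph{Parameter:} $k$.\nopagebreak

\emph{Question:} Is there a point outside $A_1\cup\dots\cup A_k$?
\end{quote}
The \emph{width} of an instance is the largest codimension of an $A_j$.

We first show how to forbid $n^2$ prescribed points with $O(n)$ subspaces. The quadratic saving resembles the one known for the number of multiplications needed to compute a Boolean function~\cite{BPP}.

Fix positive integers $n$ and $i,s\le n$. A \emph{filter} on $\GF(2)^i$ consists of $18n$ gates and $n$ tests. Gate $j$ is a pair $\alpha_j,\alpha'_j$ of linear forms in $(1,x,y_1,\dots,y_{j-1})$, where $x\in\GF(2)^i$. Setting $y_j=\alpha_j\alpha'_j$ for $j=1,\dots,18n$ in turn defines a map
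\[
G(x)=(1,x,y_1,\dots,y_{18n}).
\]
A test is a linear map $M:\GF(2)^{1+i+18n}\to\GF(2)^s$. The filter \emph{rejects} $x$ if $M(G(x))=0$ for at least one of its tests.

\begin{lemma}\label{lem:filter}
Let $L\subseteq Z\subseteq\GF(2)^i$, where $|L|=n^2$ and $|Z|=2^s$. Some filter rejects every point of $L$ and no point of $Z\setminus L$.
\end{lemma}
\begin{proof}
Choose all the forms $\alpha_j,\alpha'_j$ independently and uniformly at random. We claim that, for any set $T$ of $n+1$ points, the vectors $G(x)$ with $x\in T$ are linearly dependent with probability less than $4^{-n}$.

Let $C_j\subseteq\GF(2)^T$ be the space of functions on $T$ spanned by $1$, the coordinates of $x$, and $y_1,\dots,y_j$. Let $d_j$ be its codimension. Then $d_0\le n$, and the vectors are independent exactly when $d_{18n}=0$. Condition on the first $j$ gates and suppose $d_j>0$. The indicator of each point of $T$ is a product of members of $C_0$, so $C_j$ is not closed under multiplication. Thus multiplication induces a nonzero bilinear map $C_j\times C_j\to\GF(2)^T/C_j$. A nonzero bilinear map over $\GF(2)$ is nonzero on at least a quarter of all pairs, and $(\alpha_{j+1},\alpha'_{j+1})$ induces a uniformly random pair in $C_j\times C_j$. So $d_{j+1}=d_j-1$ with probability at least $1/4$, and $d_{j+1}=d_j$ otherwise. It follows that $\mathbb E(2^{d_{j+1}}-1)\le\frac78\mathbb E(2^{d_j}-1)$ for every $j$. As $(7/8)^6<1/2$,
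\[
\Prob(d_{18n}>0)\le2^n(7/8)^{18n}<4^{-n},
\]
as claimed.

Split $L$ into sets $L_1,\dots,L_n$ of size $n$. There are at most $n2^s\le4^n$ sets $L_j\cup\{x\}$ with $x\in Z\setminus L$. By the claim, we can fix the gates so that no $G(x)$ with $x\in Z\setminus L$ lies in the span of any $G(L_j)$. A uniformly random linear map into $\GF(2)^s$ that vanishes on $G(L_j)$ sends each such $G(x)$ to zero with probability $2^{-s}$. Since $|Z\setminus L|<2^s$, some such map sends none of them to zero. Take it as test $j$.
\end{proof}

Let $F$ be an $n$-formula, $U\subseteq\GF(2)^n$ a nonempty affine subspace, and $\Phi$ a filter on $\GF(2)^i$. A \emph{solution} is a point of $U$ that satisfies $F$. We define an instance $I(F,U,\Phi)$ of \Avoid\ with variables $z_1,\dots,z_n$, $y_1,\dots,y_{18n}$ and $v$. Writing $x=(z_1,\dots,z_i)$, we list the following affine subspaces:
\begin{enumerate}
\item for each clause of $F$, the points that falsify it;
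\item for each of at most $n$ equations defining $U$, the points that violate it;
\item for each gate $j$, the sets $\{y_j=1,\ \alpha_j=0\}$, $\{y_j=1,\ \alpha'_j=0\}$ and $\{y_j=0,\ \alpha_j=\alpha'_j=1\}$;
\item for each test $M$, the set $\{M(1,x,y)=0\}$.
\end{enumerate}
Discard the empty sets, and add copies of $\{v=0\}$ until there are exactly $k=57n$ sets. The instance has fewer than $k$ variables and width at most $\max\{3,s\}$. A point avoids the three sets of gate $j$ exactly when $y_j=\alpha_j\alpha'_j$. Hence \emph{the answer is \textsc{yes} if and only if some solution has a prefix $x$ that $\Phi$ does not reject}.

Let $\beta(k)\ge0$. A \emph{$\beta$-collision relation} is a relation $\sim$, on the instances of \Avoid\ with no more variables than subspaces, that has three properties.
\begin{description}
\item[(C1)] $I\sim I'$ can be verified nondeterministically in time polynomial in the sizes of $I,I'$ and in $2^s$, where $s$ is the larger width.
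\item[(C2)] Related instances have the same answer.
\item[(C3)] Every sequence of more than $2^{k^2\beta(k)}$ \textsc{no}-instances with parameter $k$ has related terms in two different positions.
\end{description}
The pruning procedure in the next proof follows Fomin and Golovach~\cite{FG}.

\begin{lemma}\label{lem:prune}
If a $\beta$-collision relation exists, then $\log\nu(n)=O(\beta(57n)+\log n)$.
\end{lemma}
\begin{proof}
Let $k=57n$ and $s=\lceil57^2\beta(k)+2\log n\rceil+1\ge3$. We show that $\nu(n)=2^{O(s)}$. If $s>n$, trying all assignments suffices, so assume $s\le n$.

Given $F$ and $U$, run the following nondeterministic procedure. Initially $Z$ contains only the empty string. For $i=1,\dots,n$, replace $Z$ by $Z\times\{0,1\}$, and then repeat this step while $|Z|\ge2^s$:
\begin{quote}
Guess filters $\Phi,\Phi'$ on $\GF(2)^i$ and a point $x\in Z$. Verify that exactly one of the filters rejects $x$, and that $I(F,U,\Phi)\sim I(F,U,\Phi')$. Delete $x$ from $Z$.
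\end{quote}
Accept if all verifications succeed and the final set $Z$ contains no solution. There are at most $n2^{s+1}$ steps, so by (C1) the time is $2^{O(s)}$.

\paragraph{Case 1:} There is no solution. Then every $I(F,U,\Phi)$ is a \textsc{no}-instance. Whenever $|Z|\ge2^s$, fix $Z'\subseteq Z$ of size $2^s$. For each $n^2$-element set $L\subseteq Z'$, Lemma~\ref{lem:filter} gives a filter $\Phi_L$ that rejects exactly $L$ within $Z'$. The number of these sets is
\[
\binom{2^s}{n^2}\ge\Big(\frac{2^s}{n^2}\Big)^{n^2}>2^{k^2\beta(k)}.
\]
By (C3), two different sets $L,L'$ give related instances, and any point of their symmetric difference can be deleted. So some run accepts.

\paragraph{Case 2:} There is exactly one solution $z$. Then $I(F,U,\Phi)$ is a \textsc{no}-instance exactly when $\Phi$ rejects the prefix of $z$. By (C2), a prefix of $z$ is never deleted. Thus $z$ belongs to the final set, and no run accepts.

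\medskip
Now run the procedure for each $U$ in the list of Lemma~\ref{lem:isolate}, and accept if all these runs accept. This is possible if and only if $F$ is unsatisfiable. Building the list into the circuit gives $\nu(n)=2^{O(s)}$.
\end{proof}

Under H3, we can now determine the best exponent for compressing \Avoid, and show that randomness lowers it.

\begin{theorem}\label{thm:avoid}
(1) If \Avoid\ has a compression into $k^2\beta(k)$ bits, then $\log\nu(n)=O(\beta(57n)+\log n)$. Under H3 it therefore has none into $O(k^{3-\ep})$ bits, for any $\ep>0$.

(2) \Avoid\ has a compression into $O(k^3\log^2k)$ bits.

(3) \Avoid\ has a randomized compression into $O(k^2\log^2k)$ bits that always preserves the answer \textsc{no} and preserves \textsc{yes} with probability at least $3/4$.
\end{theorem}
\begin{proof}
(1) Having the same output is a $(\beta+1)$-collision relation.

(2) Let $c=\lceil\log(4k)\rceil$, and let $B_j$ be the space of linear forms that are constant on $A_j$. Start with $B=\{0\}$. While some $j$ has $0<\dim(B+B_j)-\dim B<c$, replace $B$ by $B+B_j$. At the end $\dim B\le kc$. Fix the values of all forms in $B$. Each $A_j$ with $B_j\not\subseteq B$ contains at most a $2^{-c}$ fraction of the points with these values, so these subspaces together miss one of the points. Hence deleting them all preserves the answer. Each remaining subspace is given by at most $kc$ equations in the values of a basis of $B$.

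(3) As in Razborov's approximation of a disjunction~\cite{Raz}, replace the equations of each $A_j$ by $c$ independent random linear combinations of them. The subspaces can only grow, and a fixed point outside all of them becomes covered with probability at most $k2^{-c}\le1/4$. The resulting $kc$ equations can be written in at most $kc$ variables.
\end{proof}

\section{Max Lin-2}\label{sec:lin}

\begin{lemma}\label{lem:reduce}
An instance of \Avoid\ of width $s$ can be turned, in time polynomial in its size and in $2^s$, into an equivalent instance of \Lin\ with the same variables and the same parameter.
\end{lemma}
\begin{proof}
Let $A$ be one of the $k$ subspaces, of codimension $c$, and pick $z^0\in A$. Let $B$ be the $c$-dimensional space of vectors $a$ such that $a\cdot z$ is constant on $A$. For each nonzero $a\in B$, take the equation $a\cdot z=a\cdot z^0+1$ with weight 2. These equations contribute to $X(z)$ the amount
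\[
2-2\sum_{a\in B}(-1)^{a\cdot(z+z^0)}=
\begin{cases}2&\text{if }z\notin A,\\ 2-2^{c+1}\le0&\text{if }z\in A.\end{cases}
\]
Doing this for every subspace, we get $X(z)\ge2k$ exactly when $z$ avoids them all.
\end{proof}

Write $S(I)$ for the instance obtained from $I$ in this way. The proofs below use only instances with at most $k$ variables, so both theorems hold even if the algorithm is required to work only on those.

\begin{theorem}\label{thm:compress}
If \Lin\ has a deterministic compression into $k^2\beta(k)$ bits, then $\log\nu(n)=O(\beta(57n)+\log n)$. In particular, it has none into $O(k^2\log k)$ bits under H1, and none into $O(k^{3-\ep})$ bits, for any $\ep>0$, under H3.
\end{theorem}
\begin{proof}
Let $I\sim I'$ if $S(I)$ and $S(I')$ are compressed to the same string. By Lemma~\ref{lem:reduce}, this is a $(\beta+1)$-collision relation. Apply Lemma~\ref{lem:prune}.
\end{proof}

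For our main result we replace equality of the outputs by isomorphism.

\begin{theorem}\label{thm:main}
Let $1\le\gamma(k)=O(k)$. Suppose that a deterministic polynomial-time algorithm maps each instance of \Lin\ with parameter $k$ to an equivalent instance with parameter $k'$ and $m'$ equations, where
\[
k'\log(m'+2)\le k\,\gamma(k).
\]
Then $\log\nu(n)=O(\gamma(57n)^2\log^4n)$. In particular:

(1) Under H2, \Lin\ has no kernel with $k'\le k(\log k)^{O(1)}$ and $2^{(\log k)^{O(1)}}$ equations, and so no strict kernel of polynomial size.

(2) Under H3, for $0<\ep<1/2$, it has no strict kernel with $2^{O(k^{1/2-\ep})}$ equations, and no kernel with $k'=O(k^{3/2-\ep})$ and $k^{O(1)}$ equations.
\end{theorem}
\begin{proof}
Let $I\sim I'$ if the outputs of the algorithm on $S(I)$ and $S(I')$ have isomorphic spectra. To verify this, compute the two outputs, list the supports and values of their spectra, and guess the matrix of an isomorphism. This gives (C1). Instances with isomorphic spectra have the same answer, which gives (C2).

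If $I$ is a \textsc{no}-instance with parameter $k$, the output is a \textsc{no}-instance with $k'\le k\gamma(k)=O(k^2)$. For each value of $k'$, Theorem~\ref{thm:count} and the bound on $k'\log(m'+2)$ leave at most $2^{O(k^2\gamma(k)^2\log^4(2k))}$ possibilities for the class of its spectrum. Summing over $k'$ gives (C3) with $\beta(k)=O(\gamma(k)^2\log^4(2k))$. Lemma~\ref{lem:prune} now bounds $\nu(n)$ as stated.

In (1) we can take $\gamma$ polylogarithmic, which contradicts H2. In both parts of (2) we can take $\gamma(k)=O(k^{1/2-\ep}\log(2k))$. Then $\log\nu(n)=O(n^{1-2\ep}\log^6n)$, which contradicts H3.
\end{proof}

\noindent{\bf Remark 2.} The final section of~\cite{GKSY} takes the maximum number $r$ of variables in an equation as a second parameter, and notes that the kernel obtained there ceases to be polynomial. Our instances have $r\le k$. So under H2 no deterministic kernel with $k'\le k$ has size polynomial in $k$ and $r$.

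\section{Discussions}\label{sec:disc}

Theorem~\ref{thm:main} separates the three cases treated in~\cite{GKSY} from the general problem. Under H2, no polynomial-time reduction from \Lin\ to one of those cases keeps the parameter within a polylogarithmic factor, since it could be followed by the quadratic kernel. Under H3, no such reduction achieves $k'=O(k^{3/2-\ep})$.

Under H3, the least number of equations in a strict kernel lies between $2^{k^{1/2-\ep}}$ and $2^{O(k\log k)}$. The exponent $1/2$ comes from the factor $\log^2m$ in Theorem~\ref{thm:count}, which is necessary by Remark~1. To raise it with our instances, one would need a verifiable relation coarser than isomorphism. We also do not know whether H1 alone excludes strict polynomial kernels. Finally, Theorem~\ref{thm:avoid} marks the limits of the instances used here: as lists of subspaces, they can be compressed into about $k^3$ bits deterministically, and into about $k^2$ bits with randomness.

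\end{document}
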